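# CAPACITY-FREE RATES FOR CVaR-BASED MINIMAX REGRET OPTIMIZATION WITH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimax regret optimization (MRO) under the conditional value at risk (CVaR), for bounded convex Lipschitz losses on a bounded convex subset of a Hilbert space. There is no capacity condition on the hypothesis space, and the family of shifts may be infinite. Up to logarithmic factors, we prove three rates for one proximal estimator. For any known class of bounded importance weights, the rate is the Rademacher complexity of that class plus $n^{-1/2}$. When all shifts with density ratio at most $B\ge2$ are allowed, the dimension-free minimax rate at level $\alpha$ is $(B/(\alpha^2n))^{1/4}$, although the worst-case CVaR over the same shifts can be minimized at rate $n^{-1/2}$. A fixed positive lower bound on the density ratio changes the minimax rate to $n^{-1/3}$.

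**Keywords:** minimax regret optimization; conditional value at risk; distribution shift; stochastic convex optimization; minimax rate

**2010 MR Subject Classification:** 62C20; 68Q32; 90C15

## 1 Introduction

A model trained on one distribution is often used on another. Distributionally robust optimization (DRO) responds by minimizing the largest risk over a family of test distributions [3]. Minimax regret optimization (MRO) first subtracts the best risk attainable on each of them, so that the noisiest distribution does not dominate the objective [2].

Agarwal and Zhang [2] proved generalization bounds for MRO with the expected risk. Tao and Deng [1] introduced its risk-averse version, based on the conditional value at risk (CVaR) [4]. They obtained the rate $n^{-1/(2+\theta)}$ for a hypothesis space with entropy exponent $\theta$ and a finite class of importance weights. These analyses rest on uniform convergence over the hypothesis space, as do the CVaR bounds in [5, 6].

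For convex Lipschitz losses, ordinary learning needs no capacity condition. The rate $n^{-1/2}$ is attainable in every dimension although uniform convergence fails [7, 8], as it does even for vector-valued linear predictors [9]. Dimension-free rates are also known for CVaR and DRO [10, 11], and for expected regret over finitely many distributions [12]. Recent work treats Bayes benchmarks in multi-distribution classification [13] and Wasserstein regret in linear regression [14]. With infinitely many reweightings, regret raises a difficulty that these results do not address: one sample must supply the optimal values of infinitely many convex problems.

This paper removes the capacity condition and the finiteness condition together. For bounded convex Lipschitz losses on a bounded convex subset of a Hilbert space, we obtain the following rates for the excess worst-case regret, up to logarithmic factors. Here $\alpha\in(0,1]$ is the CVaR level, $d\le\infty$ is the dimension, $N=\alpha^2n/B$, and $\mathfrak R_n$ is the Rademacher complexity.

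| Admissible density ratios | Upper bound | Matching lower bound |
|---|---|---|
| a known class $\mathcal W$ with $0\le w\le B$ | $\alpha^{-1}(\mathfrak R_n(\mathcal W)+B/\sqrt n)$ | for some classes, with $B=2$ and $\alpha$ fixed |
| all $w$ with $0\le w\le B$ | $\min\{\sqrt{d/N},N^{-1/4}\}$, for $N\ge1$ | for $B\ge2$ and $d$ above an absolute constant |
| all $w$ with $b\le w\le B$, where $0<b<1<B$ | $n^{-1/3}$, for fixed $\alpha,b,B$ | in dimension of order $n^{2/3}$ |

The first row says that only the complexity of the shifts matters. The second says that, over all bounded shifts, regret needs about $\epsilon^{-4}$ observations for accuracy $\epsilon$, whereas DRO needs about $\epsilon^{-2}$. To our knowledge, all three rows are new even for the expected risk, $\alpha=1$.

The main new tool is Lemma 2. It gives a short certificate of near-optimality for a weighted empirical problem, even when the weights are chosen after seeing the sample. Its proof adapts the progress arguments of correlation rounding [17] and private multiplicative weights [18]. We also use proximal localization [15, 16], the nonnegativity of Bregman remainders as in [19], and Feldman's hinge functions indexed by a code [8].

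Section 2 fixes the notation and Section 3 defines the estimator. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Minimax Regret Optimization

Let $z_1,\dots,z_n$ be independent observations from a distribution $P$ on $\mathcal Z$, and write $Qh=\int h\,dQ$. A hypothesis $f\in\mathcal F$ has loss $\ell_f=\ell(f,\cdot)\in[0,1]$. A weight $w\ge0$ with $Pw=1$ defines the test distribution $w\,dP$. Given a class $\mathcal W$ of weights, MRO minimizes the supremum of $Pw\ell_f-\inf_{g\in\mathcal F}Pw\ell_g$ over these test distributions.

### 2.2 Conditional Value at Risk

Fix $\alpha\in(0,1]$. For $u=(f,\tau)\in\mathcal U:=\mathcal F\times[0,1]$, put
$$\varphi_u=\alpha\tau+(\ell_f-\tau)_+\in[0,1].$$
The CVaR of $f$ under $w\,dP$ has the standard primal and dual forms
$$\mathcal C^w(f)=\frac1\alpha\min_{\tau\in[0,1]}Pw\varphi_{(f,\tau)}=\frac1\alpha\max\{Pwq\ell_f:\ 0\le q\le1,\ Pwq=\alpha\}.\tag{2.1}$$
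It is monotone in the loss and at least $Pw\ell_f$. It equals $Pw\ell_f/\alpha$ if the loss vanishes outside a set of test probability at most $\alpha$. The objective of [1] and its excess are
$$\mathcal R(f)=\sup_{w\in\mathcal W,\ Pw=1}\Big\{\mathcal C^w(f)-\min_{g\in\mathcal F}\mathcal C^w(g)\Big\},\qquad \mathcal E(f)=\mathcal R(f)-\min_{g\in\mathcal F}\mathcal R(g).$$

### 2.3 Standard Tools

Let $P_m$ be the empirical measure of $m$ observations. With independent uniform signs $\varepsilon_i$, put $\mathfrak R_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|m^{-1}\sum_i\varepsilon_ih(z_i)|$. The letters $C,c$ denote positive constants, which are absolute unless they carry subscripts. Suprema and selections are taken to be measurable, as usual. The following facts can be found in [20, 21].

**(F1) Bernstein and Talagrand inequalities.** If $|h|\le M$, then with probability at least $1-2e^{-x}$,
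$$|(P_m-P)h|\le\sqrt{2xPh^2/m}+2Mx/m.$$
If $|h|\le1$ and $Ph^2\le s$ on $\mathcal H$, then $S=\sup_{\mathcal H}|(P_m-P)h|$ satisfies $S\le2\mathbb ES+C(\sqrt{sx/m}+x/m)$ with probability at least $1-e^{-x}$.

**(F2) Symmetrization and contraction.** We have $\mathbb ES\le2\mathfrak R_m(\mathcal H)$. Composition with $L$-Lipschitz maps that vanish at zero, possibly depending on $z$, multiplies $\mathfrak R_m$ by at most $2L$.

**(F3) Sudakov minoration with Gaussian comparison.** If $M$ functions are $\rho$-separated in $L_2(P_m)$, their Rademacher average given the sample is at least $c\rho\sqrt{\ln M/(m\ln2m)}$.

**(F4) Change of measure.** If $\mathbb E_Qe^{\lambda U}\le e^{a\lambda^2}$ for all $\lambda$, then $\mathbb E_{Q'}U\le2\sqrt{a\,\mathrm{KL}(Q'\|Q)}$.

We also use the minimax theorem [23]. A minimum over a compact convex set commutes with a supremum over a convex set, provided the payoff is convex and lower semicontinuous in the first variable and concave in the second.

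## 3 Proximal CVaR-based Minimax Regret Optimization

For a sample of size $m$, define
$$\hat{\mathcal R}(f)=\frac1\alpha\sup_{w\in\mathcal W}\Big\{\min_{\tau\in[0,1]}P_mw\varphi_{(f,\tau)}-\min_{u\in\mathcal U}P_mw\varphi_u-|P_mw-1|\Big\}.\tag{3.1}$$
On weights with $P_mw=1$, this is the empirical regret of [1]. The last term penalizes incorrect normalization.

Minimizing (3.1) directly can fail in high dimension, even for $\mathcal W=\{1\}$ and $\alpha=1$ [7]. We therefore take proximal steps. For $n\ge16$, form $J=\lceil2\log_2n\rceil$ disjoint folds of size $m=\lfloor n/J\rfloor$, and let $\hat{\mathcal R}_j$ be (3.1) on fold $j$. Starting from any $f_0\in\mathcal F$, set
$$f_j=\arg\min_{f\in\mathcal F}\Big\{\hat{\mathcal R}_j(f)+\frac{\lambda_j}2\|f-f_{j-1}\|^2\Big\},\qquad\lambda_j=\frac{2^j}n,\qquad\hat f=f_J.\tag{3.2}$$
All upper bounds below concern this estimator.

## 4 Capacity-Free Regret Bounds for CVaR-based MRO

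**Assumption 1** $\mathcal F$ is a closed convex subset of a separable Hilbert space $\mathbb H$, with diameter at most one. For every $z$, the loss $\ell(\cdot,z):\mathcal F\to[0,1]$ is convex and $1$-Lipschitz.

For range $[0,M]$, Lipschitz constant $L$ and diameter $D$, rescaling multiplies our bounds by $\max\{M,LD\}$. We extend each loss to a convex $1$-Lipschitz function on $\mathbb H$ and fix a subgradient selection $\nabla\ell$. Then $u\mapsto\varphi_u(z)$ is convex and $\sqrt2$-Lipschitz, and $\mathcal U$ is weakly compact with diameter at most $\sqrt2$. Both $\mathcal R$ and $\hat{\mathcal R}$ are convex and continuous, and $\mathcal R$ is $1$-Lipschitz.

**Assumption 2** One of the following holds.

(a) $\mathcal W$ is a known class of functions $w:\mathcal Z\to[0,B]$ with $Pw=1$.

(b) $\mathcal W$ consists of all measurable functions $w:\mathcal Z\to[b,B]$, where $0\le b<1<B$.

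In case (b), the test distributions are all those with density ratio in $[b,B]$. The choice $b=0$ is the class of all bounded weights considered in [2].

We first reduce the analysis to the bias of $\hat{\mathcal R}$ at one fixed hypothesis.

**Proposition 1** Let $\beta=\sup_{f\in\mathcal F}(\mathbb E\hat{\mathcal R}(f)-\mathcal R(f))_+$. Under Assumptions 1 and 2,
$$\mathbb E\mathcal E(\hat f)\le2J\Big(\beta+\frac5\alpha\sqrt{\frac Bm}\Big)+\frac2n.$$

**Proof** Put $\eta=5\alpha^{-1}\sqrt{B/m}$. Fix $g\in\mathcal F$ and $w\in\mathcal W$ with $Pw=1$. Let $q$ attain the maximum in (2.1) for $g$, and let $u$ minimize $Pw\varphi_u$. With $\zeta=\nabla\ell(g,\cdot)$, define the affine function
$$a(f)=\alpha^{-1}\big[Pwq\ell_g+\langle Pwq\zeta,f-g\rangle-Pw\varphi_u\big].$$
Then $a(g)$ is the regret of $g$ under $w$. Convexity gives $\varphi_{(f,\tau)}\ge\tau(\alpha-q)+q\ell_g+\langle q\zeta,f-g\rangle$. Hence, for all $f\in\mathcal F$,
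$$\begin{aligned}\alpha\big(a(f)-\hat{\mathcal R}(f)\big)\le{}&|(P_m-P)wq\ell_g|+\|(P_m-P)wq\zeta\|+|P_mw(\alpha-q)|\\&+|(P_m-P)w\varphi_u|+|P_mw-1|.\end{aligned}$$
Each term is the norm of a centered average and has mean at most $\sqrt{Pw^2/m}\le\sqrt{B/m}$. Thus $\mathbb E\sup_f(a-\hat{\mathcal R})\le\eta$. This bound extends to the convex hull $\mathcal A$ of all such functions $a$, and $\sup_{a\in\mathcal A}a\ge\mathcal R$.

Condition on $f_{j-1}$ and put $r=\lambda_j\|\cdot-f_{j-1}\|^2/2$. The minimax theorem gives
$$\min(\mathcal R+r)\le\sup_{a\in\mathcal A}\min(a+r)\le\mathbb E\min(\hat{\mathcal R}_j+r)+\eta.$$
Let $f_j^*$ minimize $\mathcal R+r$. By strong convexity,
$$\frac{\lambda_j}2\mathbb E\|f_j-f_j^*\|^2\le\mathbb E\big[(\hat{\mathcal R}_j+r)(f_j^*)-\min(\hat{\mathcal R}_j+r)\big]\le\beta+\eta=:\Gamma.\tag{4.1}$$
The definition of $f_j^*$ gives $\mathcal R(f_1^*)\le\min\mathcal R+1/n$ and, for $j\ge2$,
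$$\mathcal R(f_j^*)\le\mathcal R(f_{j-1}^*)+\frac{\lambda_j}2\|f_{j-1}^*-f_{j-1}\|^2.$$
By (4.1), the last term has mean at most $2\Gamma$. Finally, $\lambda_J\ge n$ implies $\mathbb E\|f_J-f_J^*\|\le\sqrt{2\Gamma/n}\le\Gamma+1/n$. Adding these bounds proves the claim. ∎

From now on we work with one fold. We say that a random function *takes at most $M$ values* if it belongs to a set of at most $M$ functions that does not depend on the sample. That set may depend on $P$.

**Lemma 1** Let $T_j=2^jT_0$ with $T_0\ge1$. Let $X_0,\dots,X_K$ be random functions into $[-1,1]$, where $X_j$ takes at most $e^{6T_j}$ values and $\mathbb EP_m(X_{j+1}-X_j)^2\le s_j$. Then
$$\mathbb E|(P_m-P)X_K|\le C\Big(\sqrt{\frac{T_0}m}+\frac{T_K}m+\sum_{j<K}\sqrt{\frac{s_jT_j}m}\Big).$$

**Proof** For fixed $|h|\le2$, apply Bernstein's inequality to $h$ and $h^2$. With probability at least $1-4e^{-x}$,
$$|(P_m-P)h|\le C\big(\sqrt{xP_mh^2/m}+x/m\big).$$
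For a set of $e^I$ functions, the smallest $x$ for which this holds throughout the set has mean at most $I+3$. So the Cauchy–Schwarz inequality gives, for a random member $X$ of the set and $I\ge1$,
$$\mathbb E|(P_m-P)X|\le C\big(\sqrt{I\,\mathbb EP_mX^2/m}+I/m\big).$$
Apply this to $X_0$ and to each $X_{j+1}-X_j$. ∎

Let $\hat w\ge0$ be a weight on the sample. A *certificate* is a pair $(u,\xi)$, where $u\in\mathcal U$ and $\xi(z)$ is a subgradient of $\varphi_\cdot(z)$ at $u$. Define
$$\operatorname{exc}(u)=P_m\hat w\varphi_u-\min_{u'\in\mathcal U}P_m\hat w\varphi_{u'},\qquad\operatorname{gap}(u,\xi)=\sup_{u'\in\mathcal U}\langle P_m\hat w\xi,u-u'\rangle.$$
Convexity gives $\operatorname{exc}(u)\le\operatorname{gap}(u,\xi)$.

We use the optimality condition for integrals of convex Lipschitz functions [22, Theorem 2.7.2]. If $u$ minimizes $\mu\varphi_u$ for a finite nonnegative measure $\mu$, then some certificate $(u,\xi)$ satisfies $\langle\mu\xi,u'-u\rangle\ge0$ for all $u'\in\mathcal U$.

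**Lemma 2** Let Assumption 1 hold and let $T\ge1$ be an integer. Let $\hat w\in[0,1]^m$ and $w_0:\mathcal Z\to[0,1]$ depend arbitrarily on the sample. Suppose that $w_0$ takes at most $e^T$ values and $\mathbb EP_m(\hat w-w_0)^2\le\rho^2$. Then there is a sample-dependent certificate that takes at most $e^{2T}$ values and satisfies
$$\mathbb E\operatorname{gap}(u,\xi)\le C\Big(\frac\rho{\sqrt T}+\frac1{\sqrt m}\Big).$$

**Proof** We reveal information about the sample one bit at a time, starting with $Y_0=w_0$. Given $Y_t$, let $\mu_t$ be the conditional expectation of the measure $\hat wP_m$. Choose a certificate $(u_t,\xi_t)$ satisfying the optimality condition for $\mu_t$, and put $D_t=P_m\hat w\xi_t-\mu_t\xi_t$. Then
$$\operatorname{gap}(u_t,\xi_t)\le\sqrt2\,\|D_t\|.\tag{4.2}$$
Let $\gamma_t$ be an independent isonormal Gaussian process on $\mathbb H\times\mathbb R$, so that $\gamma_t(v)$ is linear in $v$ with law $N(0,\|v\|^2)$. Set $\sigma_t=\operatorname{sgn}\gamma_t(D_t)\in\{\pm1\}$ and $Y_{t+1}=(Y_t,\gamma_t,\sigma_t)$.

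To measure progress, draw an independent uniform index $i\le m$ and put $Z=z_i$. Using fresh randomness, draw $W\in\{-1,2\}$ with conditional mean $\hat w_i$. Thus $W=2$ with probability $(1+\hat w_i)/3$. Define
$$U_t=\sigma_t\,\gamma_t\big(W\xi_t(Z)-\mu_t\xi_t\big).$$
Averaging first over $(i,W)$ gives
$$\mathbb EU_t=\mathbb E|\gamma_t(D_t)|=\sqrt{2/\pi}\;\mathbb E\|D_t\|.$$

Consider the reference law in which $\sigma_t$ is redrawn from its conditional law given $(Y_t,\gamma_t)$, conditionally independently of $(Z,W)$. Under this law $U_t$ has mean zero, because $\mathbb E[W\xi_t(Z)\mid Y_t]=\mu_t\xi_t$ and $\gamma_t$ is independent of $(Y_t,Z,W)$. Given $(Y_t,Z,W)$, the variable $|U_t|$ is the absolute value of a centered Gaussian with variance at most $18$. Hence the moment generating function of $U_t$ under the reference law is at most $e^{C\lambda^2}$.

The divergence of the true law from the reference law is the conditional mutual information $I_t=I(\sigma_t;Z,W\mid Y_t,\gamma_t)$. By (F4),
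$$\mathbb E\|D_t\|\le C\sqrt{I_t}.\tag{4.3}$$

The chain rule gives
$$\sum_{t<T}I_t=I(Y_T;Z,W\mid Y_0)\le I(Y_T;Z)+I(Y_T;W\mid Z,Y_0).$$
The Gaussian processes are independent of the sample, and given them $Y_T$ takes at most $e^T2^T$ values. Since the observations are independent and identically distributed,
$$I(Y_T;Z)\le\frac1m\sum_{l=1}^mI(Y_T;z_l)\le\frac1mI(Y_T;z_1,\dots,z_m)\le\frac{2T}m.$$
For the second term, compare the conditional law of $W$ with the law of mean $w_0(Z)$, which depends only on $(Z,Y_0)$. By convexity of the divergence and $\mathrm{KL}\le\chi^2$,
$$I(Y_T;W\mid Z,Y_0)\le\mathbb E\,\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\hat w_i}3\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1+w_0(Z)}3\big)\Big)\le\frac{\rho^2}2.$$

So some deterministic $t<T$ has $I_t\le\rho^2/(2T)+2/m$, and (4.2)–(4.3) give the required bound for $(u_t,\xi_t)$. Fix a realization of the Gaussian processes for which the bound still holds. The certificate is then determined by $w_0$ and fewer than $T$ signs. ∎

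The next lemma turns a short certificate into a short description of the losses of any near-minimizer.

**Lemma 3** In the setting of Lemma 2, let $u^\circ\in\mathcal U$ depend on the sample. There is a random function $\phi:\mathcal Z\to[0,1]$ that takes at most $e^{3T}$ values and satisfies
$$\mathbb EP_m\hat w(\varphi_{u^\circ}-\phi)^2\le C\Big(\mathbb E\operatorname{exc}(u^\circ)+\frac\rho{\sqrt T}+\frac1T+\frac1{\sqrt m}\Big).$$

**Proof** Take $(u,\xi)$ from Lemma 2 and put $v=u^\circ-u$. The remainder $\Delta=\varphi_{u^\circ}-\varphi_u-\langle\xi,v\rangle$ lies in $[0,3]$. Therefore
$$P_m\hat w\Delta^2\le3P_m\hat w\Delta\le3\big(\operatorname{exc}(u^\circ)+\operatorname{gap}(u,\xi)\big).$$

We encode the linear term by the usual one-bit Gaussian sketch [24]. Take new independent isonormal processes $\gamma_1,\dots,\gamma_T$. Draw conditionally independent signs $\sigma_t$ with conditional means $2^{-1/2}\|v\|\operatorname{sgn}\gamma_t(v)$. Given the sample, for every $z$,
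$$L(z)=\frac{\sqrt\pi}T\sum_{t=1}^T\sigma_t\gamma_t(\xi(z))$$
has mean $\langle\xi(z),v\rangle$ and variance at most $2\pi/T$. Let $\phi$ be $\varphi_u+L$ clipped to $[0,1]$. It satisfies the stated bound on average over the Gaussian processes, hence for some fixed realization of them. It is then determined by $(u,\xi)$ and $T$ signs. ∎

We can now prove the two upper bounds.

**Theorem 1** Under Assumptions 1 and 2(a),
$$\mathbb E\mathcal E(\hat f)\le\frac{C\ln^4n}\alpha\Big(\mathfrak R_n(\mathcal W)+\frac B{\sqrt n}\Big).$$

**Proof** Within the proof, divide all weights by $B$, and let $r$ be the Rademacher complexity of the rescaled class at sample size $m$. Fix $f$. By (F2) and the identity $4xy=(x+y)^2-(x-y)^2$,
$$\mathbb E\sup_{w,w'}|(P_m-P)(w-w')^2|\le Cr,\qquad\mathbb E\sup_{w,\tau}|(P_m-P)w\varphi_{(f,\tau)}|\le C(r+m^{-1/2}).\tag{4.4}$$
Let $\hat w$ nearly attain the supremum in (3.1). Drop the penalty and use the same weight in $\mathcal R(f)$. For every $u^\circ\in\mathcal U$, this gives
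$$\frac\alpha B\big(\hat{\mathcal R}(f)-\mathcal R(f)\big)\le\frac1m+\sup_{w,\tau}|(P_m-P)w\varphi_{(f,\tau)}|+\operatorname{exc}(u^\circ)+|(P_m-P)\hat w\varphi_{u^\circ}|.\tag{4.5}$$

Put $\epsilon=C_1r\sqrt{\ln2m}+m^{-1/2}$, with $C_1$ a large absolute constant. We show that $\beta\le C\alpha^{-1}B\epsilon\ln2m$. Since $\beta\le B/\alpha$, we may assume $\epsilon\le1$.

*Nets for the weights.* Let $s\ge\epsilon$. By (4.4) and Markov's inequality, a $\sqrt s$-separated subset of the class in $L_2(P)$ is $\sqrt{s/2}$-separated in $L_2(P_m)$ with probability at least $1/2$. By (F3), its log-cardinality is at most $m\epsilon^2/s$.

Set $s_j=2^{-j}$ and $T_j=2^j\lceil m\epsilon^2\rceil$ for $0\le j\le K$, where $\epsilon\le s_K<2\epsilon$. Then
$$1/T_j\le s_j,\qquad s_jT_j\le2m\epsilon^2,\qquad T_K\le2m\epsilon.$$
The class contains a $\sqrt{s_j}$-net in $L_2(P)$ with at most $e^{T_j}$ members. Let $\Pi_j$ map each weight to a nearest member, and put $w_j=\Pi_j\hat w$. By (4.4), $\mathbb EP_m(\hat w-w_j)^2\le Cs_j$.

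*Chaining the benchmark.* Lemma 2, applied with $w_K$ and $T_K$, gives a point $u^\circ$ that takes at most $e^{2T_K}$ values and has $\mathbb E\operatorname{exc}(u^\circ)\le C\epsilon$. For $j<K$, Lemma 3 with $w_j$ and $T_j$ gives $\phi_j$ such that
$$\mathbb EP_m\hat w(\varphi_{u^\circ}-\phi_j)^2\le Cs_j.$$
Put $\phi_K=\varphi_{u^\circ}$ and $X_j=w_j\phi_j$. Since $\hat w^2\le\hat w$, we have $\mathbb EP_m(X_j-\hat w\varphi_{u^\circ})^2\le Cs_j$ for all $j\le K$. Lemma 1 yields
$$\mathbb E|(P_m-P)w_K\varphi_{u^\circ}|\le C(K+1)\epsilon.\tag{4.6}$$

*The remainder.* For fixed $u$, let $S_u=\sup_w|(P_m-P)(w-\Pi_Kw)\varphi_u|$. By (F2), $\mathbb ES_u\le Cr$, and the functions in this supremum have second moment at most $s_K$. Apply (F1) with a union bound over the possible values of $u^\circ$ to obtain
$$\mathbb ES_{u^\circ}\le C\big(r+\sqrt{s_KT_K/m}+T_K/m\big)\le C\epsilon.\tag{4.7}$$

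Since $K+1\le C\ln2m$, (4.4)–(4.7) give the claimed bound on $\beta$. The theorem follows from Proposition 1, together with $m\mathfrak R_m\le n\mathfrak R_n$ and $n/m\le C\ln n$. ∎

For weights in a VC-subgraph class or a ball of a bounded-kernel reproducing kernel Hilbert space, Theorem 1 gives $n^{-1/2}$ up to logarithms. If $\mathcal W$ has uniform entropy of order $\epsilon^{-\theta}$, it gives $n^{-1/\max\{2,\theta\}}$ up to logarithms. Discretizing $\mathcal W$ and using a finite-class bound would give only $n^{-1/(2+\theta)}$.

The class of all bounded weights can have Rademacher complexity of order one. It is nevertheless learnable.

**Theorem 2** Let Assumptions 1 and 2(b) hold, and put $d=\dim\mathbb H\le\infty$ and $N=\alpha^2n/B$.

(i) If $b=0$ and $N\ge1$, then $\mathbb E\mathcal E(\hat f)\le C\min\{\sqrt{d/N},\,N^{-1/4}\}\ln^2n$.

(ii) If $b>0$, then $\mathbb E\mathcal E(\hat f)\le C_{b,B}\,\alpha^{-1}n^{-1/3}\ln^2n$.

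**Proof** Fix $f$. The difference of the two minima in (3.1) is $1$-Lipschitz in $w$ for the $L_1(P_m)$ norm. Any $w$ can be moved monotonically within $[b,B]$ until its empirical mean is one, at $L_1(P_m)$ distance $|P_mw-1|$. So the supremum is attained at some $\hat w$ with $P_m\hat w=1$. In particular, $\beta\le1$.

Put $\kappa(x)=\max\{bx,Bx\}$. For $Q\in\{P,P_m\}$, the minimax theorem and Lagrange duality give
$$\Xi_Q(u):=\sup_{\substack{b\le w\le B\\Qw=1}}\min_\tau Qw(\varphi_{(f,\tau)}-\varphi_u)=\min_{\tau\in[0,1],\,|\nu|\le1}\big\{\nu+Q\kappa(\varphi_{(f,\tau)}-\varphi_u-\nu)\big\}.$$
Let $(\tau_u,\nu_u)$ attain the minimum for $Q=P$, and put $H_u=\kappa(\varphi_{(f,\tau_u)}-\varphi_u-\nu_u)$. We have $\alpha\hat{\mathcal R}(f)\le\Xi_{P_m}(u)+\operatorname{exc}(u)$ and $\alpha\mathcal R(f)\ge\Xi_P(u)$. Hence, for every $u$,
$$\alpha\big(\hat{\mathcal R}(f)-\mathcal R(f)\big)\le\operatorname{exc}(u)+(P_m-P)H_u.\tag{4.8}$$

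(i) Here $0\le H_u\le2B$ and $PH_u=\Xi_P(u)-\nu_u\le2$, so $PH_u^2\le4B$.

By (2.1), the CVaR of $g$ under $\hat wP_m$ is a maximum of probability-weighted averages of the $\ell_g(z_i)$. Drawing $i$ from the maximizing weights gives an unbiased subgradient $\nabla\ell(g,z_i)$ of norm at most one. Run $T$ projected stochastic subgradient steps of size $T^{-1/2}$ from a fixed point. The average iterate has expected excess at most $T^{-1/2}$, so some index sequence attains this bound. The average iterate is a fixed function of $z_{i_1},\dots,z_{i_T}$, and this function does not involve $\hat w$.

Rounding its optimal threshold up to a multiple of $1/m$ gives $u$ with $\operatorname{exc}(u)\le\alpha(T^{-1/2}+1/m)$. There are at most $(m+1)^{T+1}$ choices of indices and threshold. For each choice, condition on the selected observations. They contribute at most $2BT/m$ to $(P_m-P)H_u$, and Bernstein's inequality applies to the others. A union bound in (4.8) gives
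$$\beta\le T^{-1/2}+\frac1m+\frac C\alpha(\sqrt x+x),\qquad x=\frac{BT\ln2m}m.$$
The term $x$ can be dropped because $\beta\le1$. Taking $T=\lceil\sqrt N\rceil$ yields $\beta\le CN^{-1/4}\ln n$.

If $d<\infty$, we may instead use a fixed $1/m$-net of $\mathcal F$ with at most $(3m)^d$ members. The same argument gives $\beta\le C\sqrt{d/N}\ln n$. Proposition 1 proves (i).

(ii) Apply Lemmas 2 and 3 to $\hat w/B$, with $w_0=0$ and $\rho=1$. Let $T_j=2^j$, with $K$ the largest integer such that $T_K\le m^{2/3}$. Lemma 2 with $T_K$ gives $u^\circ$ satisfying $\mathbb E\operatorname{exc}(u^\circ)\le CBT_K^{-1/2}$. Since $\hat w\ge b$, Lemma 3 gives functions $\phi_j$ with the unweighted bound
$$\mathbb EP_m(\varphi_{u^\circ}-\phi_j)^2\le C_{b,B}T_j^{-1/2}.$$
Round $(\tau_{u^\circ},\nu_{u^\circ})$ to multiples $(\tau_j,\nu_j)$ of $1/T_j$. Put $X_K=H_{u^\circ}/(2B)$ and, for $j<K$,
$$X_j=\kappa(\varphi_{(f,\tau_j)}-\phi_j-\nu_j)/(2B).$$
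These functions satisfy the conditions of Lemma 1 with $s_j=C_{b,B}T_j^{-1/2}$. Consequently,
$$\mathbb E|(P_m-P)H_{u^\circ}|\le C_{b,B}\big(T_K^{1/4}m^{-1/2}+T_K/m\big)\le C_{b,B}\,m^{-1/3}.$$
Now apply (4.8) and Proposition 1. ∎

## 5 Minimax Lower Bounds

The rates in Theorem 2 are slower than those of ordinary convex learning. We show that no $\mathcal F$-valued estimator improves them beyond logarithmic factors.

By Hoeffding's inequality, there are absolute constants $c_0>0$ and $k_0\ge256$ with the following property. For every $k\ge k_0$, some $V\subset\{\pm k^{-1/2}\}^k$ satisfies $\ln|V|\ge c_0k$ and $|\langle v,v'\rangle|\le2^{-11}$ for distinct members. Put
$$\mathcal F=\operatorname{conv}(V\cup\{0\}),\qquad h_v(g)=(2\langle v,g\rangle-1)_+.$$
Then $h_{v'}(v/8)=0$ for all $v'$, and $h_{v'}(v)=0$ for $v'\ne v$. Expanding $g$ as a convex combination in $\langle g,g\rangle$ shows that each $g\in\mathcal F$ satisfies
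$$\|g\|\le\tfrac34,\qquad\text{or}\qquad\langle v',g\rangle\ge\|g\|^2\ \text{ and }\ h_{v'}(g)\ge\tfrac18\ \text{ for some }v'\in V.\tag{5.1}$$
The losses below are convex and $3$-Lipschitz with values in $[0,3]$, and $\mathcal F$ has diameter at most two. Rescaling to Assumption 1 costs a factor of at most six.

**Lemma 4** For $k_0$ large enough, there is an absolute constant $c_1>0$ with the following property. Suppose that distributions $P_v$, $v\in V$, satisfy $\mathrm{KL}(P_v\|\bar P)\le c_1k/n$ for a common $\bar P$. Suppose also that, for some $G>0$, their worst-case regrets satisfy
$$\mathcal R_v(f)\ge G(1-\langle v,f\rangle)\ \text{ for all }f\in\mathcal F,\qquad\mathcal R_v(v/8)\le\tfrac78G.\tag{5.2}$$
Then every $\mathcal F$-valued estimator $\tilde f$ has $\mathbb E\mathcal E(\tilde f)\ge G/16$ under some $P_v$.

**Proof** If $l$ members of $V$ have inner product at least $1/32$ with $f\in\mathcal F$, then $l/32\le\sqrt{l+2^{-11}l^2}$, so $l\le2^{11}$. Draw $v$ uniformly from $V$. Its mutual information with the sample is at most $c_1k$. Fano's inequality for lists gives
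$$\operatorname{Prob}\{\langle v,\tilde f\rangle\ge1/32\}\le\frac{c_1k+\ln2}{\ln(2^{-11}|V|)}\le\frac1{32}$$
for suitable $c_1$ and $k_0$. Thus $\mathbb E\langle v,\tilde f\rangle\le1/16$. By (5.2), the excess is at least $G(1/8-\langle v,\tilde f\rangle)$. ∎

**Theorem 3** Consider Assumption 2(b), with any $\alpha\in(0,1]$ and $N=\alpha^2n/B$.

(i) Let $b=0$, $B\ge2$, $N\ge1$ and $k_0\le d\le\infty$. There is a problem in dimension $d$ satisfying Assumption 1 on which every $\mathcal F$-valued estimator has
$$\sup_P\mathbb E\mathcal E(\tilde f)\ge c\min\{\sqrt{d/N},\,N^{-1/4}\}.$$

(ii) Let $0<b<1<B$. There is a problem in dimension at most $C_{b,B}\,n^{2/3}$ satisfying Assumption 1 on which every $\mathcal F$-valued estimator has
$$\sup_P\mathbb E\mathcal E(\tilde f)\ge c_{\alpha,b,B}\,n^{-1/3}.$$

**Proof** (i) Let $\mathcal Z=\{0,\pm e_1,\dots,\pm e_k\}$ and $L_v=\{z:\langle z,v\rangle>0\}$. For $0<\delta\le k^{-1/2}$, define
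$$\ell(g,z)=1-\delta\sqrt k\,\langle z,g\rangle+\max_{v':\,z\notin L_{v'}}h_{v'}(g),$$
where an empty maximum is zero. Note that $|\sqrt k\langle z,g\rangle|\le1$ on $\mathcal F$.

Put $\epsilon=8\alpha\delta\le1/2$. Let $P_v$ give mass $1/(Bk)$ to each point of $L_v$, mass $(1-\epsilon)/(Bk)$ to each point of $-L_v$, and the remaining mass to $0$. Distinct members of $V$ differ in at least $k/4$ coordinates. Hence
$$P_v(L_v)=\frac1B,\qquad P_v(L_{v'})\le\frac{1-\epsilon/4}B\quad(v'\ne v).\tag{5.3}$$
So a test distribution can be concentrated on $L_v$, but on no other $L_{v'}$.

The weight $w=B\,\mathbb 1_{L_v}$ gives the uniform distribution on $L_v$. Under it, the loss of $v$ is constantly $1-\delta$, and $\sqrt k\,z$ has mean $v$. Therefore $\mathcal C^w(f)\ge1-\delta\langle v,f\rangle$. This proves the first part of (5.2) with $G=\delta$.

For the second part, fix any test distribution $Q$, write $\mathcal C$ for its CVaR, and fix $g\in\mathcal F$. The loss of $v/8$ equals $1-\delta/8$ on $L_v$ and is at most $1+\delta/8$ elsewhere. We distinguish the cases in (5.1).

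Suppose first that $\|g\|\le3/4$. Every nonzero point has $Q$-mass at most $1/k$, so the $Q$-mean of $\sqrt k\langle z,g\rangle$ is at most $\|g\|_1/\sqrt k\le3/4$. Thus $\mathcal C(g)\ge1-3\delta/4$, and $\mathcal C(v/8)-\mathcal C(g)\le7\delta/8$.

Otherwise take $v'$ from (5.1) and put $y=\min\{1,Q(L_{v'}^c)/\alpha\}$. Since $\ell_g\ge1-\delta+\frac18\mathbb 1_{L_{v'}^c}$, we have $\mathcal C(g)\ge1-\delta+y/8$.

- If $v'=v$, then $\mathcal C(v/8)\le1-\delta/8+\delta y/4$. As $\delta\le1/2$, the difference $\mathcal C(v/8)-\mathcal C(g)$ is at most $7\delta/8$.
- If $v'\ne v$, then (5.3) gives $y\ge2\delta$. The difference is at most $9\delta/8-\delta/4=7\delta/8$.

This proves (5.2). Let $\bar P$ give mass $(1-\epsilon/2)/(Bk)$ to each nonzero point. Then
$$\mathrm{KL}(P_v\|\bar P)\le\chi^2(P_v\|\bar P)\le\epsilon^2/B=64\delta^2N/n.$$
Lemma 4 therefore applies with
$$k=\min\big\{d,\max\{k_0,\lceil\sqrt N\rceil\}\big\},\qquad\delta=\min\Big\{k^{-1/2},\sqrt{\frac{c_1k}{64N}}\Big\}.$$
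This $\delta$ is at least $c\min\{\sqrt{d/N},N^{-1/4}\}$.

(ii) Choose $p>0$ so small that $Bp\le\alpha$ and $Bp+b(1-p)\le1\le bp+B(1-p)$. Put $\epsilon=(B-b)/(b\sqrt k)$, with $k$ large enough that $\epsilon\le1/2$.

Under $P_v$, with probability $1-p$ the observation is a null point with zero loss. Otherwise it is a pair $(x,S)$. Here $x$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$, and independently $S$ contains each member of $V\setminus\{v\}$ independently with probability $\epsilon$. Set
$$\ell(g,(x,S))=1-\langle x,g\rangle+\max_{v'\in S}h_{v'}(g).$$
By the choice of $p$, every $[b,B]$-valued weight on the non-null points extends to a normalized weight in $\mathcal W$. Moreover, $\mathcal C^w(g)=P_vw\ell_g/\alpha$ for every test distribution.

Put $G=p(B-b)/(2\alpha\sqrt k)$ and regard $x$ as zero at the null point. Take the weight equal to $B$ when $\langle x,v\rangle>0$ and to $b$ when $\langle x,v\rangle<0$. It satisfies $P_vwx/\alpha=Gv$, so comparison with $g=v$ proves the first part of (5.2).

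For every weight and every vector $a$, we have $P_vw\langle x,a\rangle/\alpha\le G\|a\|_1/\sqrt k\le G\|a\|$. Hence
$$\mathcal C^w(v/8)-\mathcal C^w(g)\le G\|g-v/8\|-\frac{pb}\alpha\,\mathbb E\max_{v'\in S}h_{v'}(g).$$
By (5.1), the right side is at most $7G/8$ in every case:

- If $\|g\|\le3/4$, then $\|g-v/8\|\le7/8$.
- If $v'=v$, then $\|g-v/8\|^2\le\frac34\langle v,g\rangle+\frac1{64}\le\frac{49}{64}$.
- If $v'\ne v$, the right side is at most $9G/8-pb\epsilon/(8\alpha)=7G/8$.

Finally, define $\bar P$ like $P_v$, except that $v$ is also included in $S$ with probability $\epsilon$. Then $\mathrm{KL}(P_v\|\bar P)=-p\ln(1-\epsilon)\le2\epsilon$. Lemma 4 applies with $k=\lceil C_{b,B}\,n^{2/3}\rceil$, for which $G\ge c_{\alpha,b,B}\,n^{-1/3}$. ∎

For $b=0$, $B\ge2$ and $d\ge k_0$, Theorems 2 and 3 determine the sample size needed for a small excess regret $\epsilon$. Up to logarithms, it is
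$$\frac B{\alpha^2}\min\Big\{\frac d{\epsilon^2},\frac1{\epsilon^4}\Big\}.$$
By contrast, the DRO objective $\sup_w\mathcal C^w(f)$ is the CVaR under $P$ at level $\alpha/B$. It can be minimized with about $B/(\alpha\epsilon^2)$ observations in every dimension [11]. Subtracting the benchmark thus brings back a linear dependence on the dimension, until $d$ reaches $\epsilon^{-2}$.

It remains to check that the complexity term in Theorem 1 is needed.

**Proposition 2** For every $\alpha\in(0,1]$ and every integer $2\le k\le e^n$, there is a problem satisfying Assumptions 1 and 2(a), with $B=2$ and $|\mathcal W|=k$, on which every $\mathcal F$-valued estimator has
$$\sup_P\mathbb E\mathcal E(\tilde f)\ge c\sqrt{\ln k/n}\ge c'\,\mathfrak R_n(\mathcal W).$$

**Proof** Let $x$ be uniform on $\{\pm1\}^k$ and put $w_j=1+x_j$. Let $y\in\{-1,0,1\}$, with $|y|\sim\mathrm{Ber}(\alpha)$ independent of $x$. Take $\mathcal F=[-1/2,1/2]$ and $\ell(t,(x,y))=|y|/2+ty$.

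For $i\le k$ and $s=\pm1$, let $P_{i,s}$ satisfy $\mathbb E[y\mid x,y\ne0]=s\epsilon x_i$, where $\epsilon^2=\ln(1+k/4)/n$. Then $\mathcal C^{w_j}(t)=1/2+s\epsilon t\,\mathbb 1\{i=j\}$, so $\mathcal E(t)=\epsilon(1/2+st)$.

For each $s$, the uniform mixture of the laws $P_{i,s}^n$ has $\chi^2$-divergence at most $((1+\epsilon^2)^n-1)/k\le1/4$ from the law with $\epsilon=0$. The two mixtures are therefore within $1/2$ in total variation. Under a uniform prior, $\mathbb E[s\tilde f]\ge-1/4$,  and the mean excess is at least $\epsilon/4$. The last inequality of the proposition is the usual Rademacher bound for a finite class. ∎

## 6 Conclusion

For bounded convex Lipschitz losses on a bounded convex subset of a Hilbert space, CVaR-based MRO needs neither a capacity condition nor a finite family of shifts. Up to logarithms, a known bounded weight class costs only its own Rademacher complexity. Allowing all bounded shifts gives the dimension-free minimax rate $n^{-1/4}$ for $B\ge2$, or $n^{-1/3}$ when the density ratio has a fixed positive lower bound.

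Unlike [1], our results require convexity. The slow rates of Theorem 3 use vector-valued decisions; for scalar kernel predictors, uniform convergence holds by contraction. We have not optimized the logarithms, or the dependence on $\alpha$, $b$ and $B$ in Theorems 1 and 2(ii). The guarantees are statistical, and we make no claim that (3.2) can be computed efficiently.

## References

[1] Tao Y F, Deng H. Generalization analysis for CVaR-based minimax regret optimization[J]. Journal of Mathematics, 2025, 45(2): 111–121.

[2] Agarwal A, Zhang T. Minimax regret optimization for robust machine learning under distribution shift[C]. Conference on Learning Theory, 2022.

[3] Duchi J C, Namkoong H. Learning models with uniform performance via distributionally robust optimization[J]. The Annals of Statistics, 2021, 49(3): 1378–1406.

[4] Rockafellar R T, Uryasev S. Optimization of conditional value-at-risk[J]. Journal of Risk, 2000, 2(3): 21–42.

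[5] Lee J, Park S, Shin J. Learning bounds for risk-sensitive learning[C]. Advances in Neural Information Processing Systems, 2020.

[6] Mulumudi D K, Manupriya P, Aminian G, et al. On the generalization and robustness in conditional value-at-risk[J]. arXiv:2602.18053, 2026.

[7] Shalev-Shwartz S, Shamir O, Srebro N, et al. Learnability, stability and uniform convergence[J]. Journal of Machine Learning Research, 2010, 11: 2635–2670.

[8] Feldman V. Generalization of ERM in stochastic convex optimization: The dimension strikes back[C]. Advances in Neural Information Processing Systems, 2016.

[9] Magen R, Shamir O. Initialization-dependent sample complexity of linear predictors and neural networks[J]. arXiv:2305.16475, 2023.

[10] Soma T, Yoshida Y. Statistical learning with conditional value at risk[J]. arXiv:2002.05826, 2020.

[11] Levy D, Carmon Y, Duchi J C, et al. Large-scale methods for distributionally robust optimization[C]. Advances in Neural Information Processing Systems, 2020.

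[12] Zhang L J, Bai H M, Tu W W, et al. Efficient stochastic approximation of minimax excess risk optimization[C]. International Conference on Machine Learning, 2024.

[13] Hanashiro R, Shetty A, Jaillet P. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise[J]. arXiv:2602.21039, 2026.

[14] Nietert S, Kuhn D. Regret-optimal Wasserstein-robust linear regression[J]. arXiv:2610.42109, 2026.

[15] Davis D, Drusvyatskiy D, Xiao L, et al. From low probability to high confidence in stochastic convex optimization[J]. Journal of Machine Learning Research, 2021, 22(49): 1–38.

[16] Feldman V, Koren T, Talwar K. Private stochastic convex optimization: Optimal rates in linear time[C]. ACM Symposium on Theory of Computing, 2020.

[17] Raghavendra P, Tan N. Approximating CSPs with global cardinality constraints using SDP hierarchies[C]. ACM-SIAM Symposium on Discrete Algorithms, 2012.

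[18] Hardt M, Rothblum G N. A multiplicative weights mechanism for privacy-preserving data analysis[C]. IEEE Symposium on Foundations of Computer Science, 2010.

[19] Carmon D, Livni R, Yehudayoff A. The sample complexity of ERMs in stochastic convex optimization[C]. International Conference on Artificial Intelligence and Statistics, 2024.

[20] Boucheron S, Lugosi G, Massart P. Concentration inequalities[M]. Oxford: Oxford University Press, 2013.

[21] Ledoux M, Talagrand M. Probability in Banach spaces[M]. Berlin: Springer, 1991.

[22] Clarke F H. Optimization and nonsmooth analysis[M]. New York: Wiley, 1983.

[23] Fan K. Minimax theorems[J]. Proceedings of the National Academy of Sciences, 1953, 39(1): 42–47.

[24] Plan Y, Vershynin R. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach[J]. IEEE Transactions on Information Theory, 2013, 59(1): 482–494.
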